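# Optimal Hölder orders for Pareto fronts of comprehensive convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how stable the maximal points of a bounded closed convex set with free disposal can be under convex perturbations in $L^p(0,1)$ and $\ell^p$, whose positive cones have empty interior. If sets in which the maximal points are dense are excluded, the supremum of the attainable orders of Hölder continuity is $1/p$ for $1\le p\le2$. For $2<p<\infty$ it is $p/(3p-2)$ in $L^p(0,1)$ and $p^2/(4p^2-5p+2)$ in $\ell^p$. Every smaller order is attained by a dense family of such sets. In $\mathbb R^n$ with the maximum norm, for such sets lying between two fixed cubes, the critical order with constants independent of $n$ is $1/3$. In an infinite-dimensional separable order continuous Banach lattice, continuity is generic among such sets if the lattice does not contain $c_0$, and holds at none of them otherwise.

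**Keywords:** vector optimization, stability, Hölder continuity, cones with empty interior, Banach lattices

## 1. Introduction

The optimal value of a scalar problem is a Lipschitz function of the set of attainable values. Its vector counterpart, the Pareto front, need not even be continuous. We find the best order of Hölder continuity that the front of a convex set with free disposal can have in the classical spaces whose ordering cone has empty interior.

Bednarczuk (2002a,b) derived upper Hölder estimates for minimal points from the growth of a containment rate, which requires a cone with interior points. For other cones she proposed a weak containment rate, measured on an equicontinuous base $\Theta^*$ of the dual cone. She pointed to $c_0$ as a space with such a base, and left $L^p$ outside the method (2002a, Section 5). In fact the empty-interior case is not reached in this way. If $\|\theta\|\le M$ and $\theta(k)\ge\delta>0$ for all $\theta\in\Theta^*$, then the ball of radius $\delta/M$ about $k$ lies in the cone. A positive weak containment rate therefore forces an interior point, unless the minimal points are dense in the set.

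Sufficient conditions for lower continuity of the front were given by Attouch and Riahi (1993), Miglierina and Molho (2005) and, including Hölder versions, Bednarczuk (2007). A central tool is strict minimality, studied by Casini and Miglierina (2010). Daniilidis, De Bernardi and Miglierina (2024) show how it can fail in $\ell^2$ and $c_0$. For cones with interior points, Han (2026) obtains a Lipschitz estimate for weakly minimal points, in a distance which ignores displacements along the cone. These works concern the stability of a given set. To our knowledge, the best order that any set can achieve has not been determined.

For $1\le p<\infty$ define $\kappa=\kappa(Y)$ as follows.

| $Y$ | $\kappa$ | critical order $1/\kappa$ |
|---|---|---|
| $L^p(0,1)$ or $\ell^p$, $p\le2$ | $p$ | $1/p$ |
| $L^p(0,1)$, $p>2$ | $3-2/p$ | $p/(3p-2)$ |
| $\ell^p$, $p>2$ | $1+(3-2/p)(1-1/p)$ | $p^2/(4p^2-5p+2)$ |

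Theorem 4.1 shows that an arbitrarily small regularization makes the front of any comprehensive set (defined below) calm, and lower Hölder of every order below $1/\kappa$, under all convex perturbations. Theorem 4.2 shows that no comprehensive set does better, even locally, unless its maximal points are locally dense in it. Uniform monotonicity of the norm gives only the order $1/p$, whereas the true order always exceeds $1/3$ in $L^p$ and $1/4$ in $\ell^p$.

Theorem 5.1 gives the corresponding critical order $1/3$ for arbitrarily many objectives in the maximum norm. Theorem 6.1 shows that, for comprehensive sets in separable order continuous lattices, $c_0$ is the only obstruction to generic continuity. Thus $L^p$ turns out to be the favourable case and $c_0$ the unfavourable one. For $p>2$, and for the order $1/3$, we do not decide whether the critical order itself is attained.

Let $Y\ne\{0\}$ be a real Banach lattice with positive cone $\mathcal K$ and closed unit ball $B$. To work with positive vectors we use maximal points,
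$$Max_A=\{y\in A\mid A\cap(y+\mathcal K)=\{y\}\}=-Min_{-A}.$$
Put $\operatorname{ex}(S,T)=\sup_{s\in S}d(s,T)$, where $d(s,\emptyset)=+\infty$, and let $h$ be the Hausdorff distance. Let $\mathcal C$ be the space of nonempty bounded closed convex sets with the metric $h$.

A set $A\in\mathcal C$ is *comprehensive* if $A\subset\mathcal K$ and $A$ has *free disposal*: $0\le x\le y\in A$ implies $x\in A$. These sets form a closed subspace $\mathcal A$ of $\mathcal C$. They arise whenever a reference point is fixed, as in Benson (1998). If $F$ is convex and weakly compact and $b\in F-\mathcal K$, then $A=(F-b-\mathcal K)\cap\mathcal K$ is comprehensive and $Max_A=(Max_F-b)\cap\mathcal K$.

For $A\in\mathcal A$ and an open set $V\subset Y$ we consider two conditions:

(U) *upper semicontinuity:* $\operatorname{ex}(Max_{A'}\cap V,Max_A)\to0$ as $A'\to A$ in $\mathcal A$;

(N) *nondegeneracy:* $A\cap V\not\subset\operatorname{cl}Max_A$.

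## 2. Comprehensive sets and their gauge functions

Free disposal is preserved by sums and by convex hulls of unions, by the Riesz decomposition property. It is preserved by closures, since the lattice operations are continuous.

We call $A\in\mathcal A$ *absorbing* if $rB\cap\mathcal K\subset A\subset RB$ for some $r,R>0$. Absorbing sets are dense in $\mathcal A$, as the sets $\operatorname{cl}(A+t(B\cap\mathcal K))$ show. The *gauge* of an absorbing set,
$$g_A(y)=\inf\{t>0\mid y^+\in tA\},\qquad y\in Y,$$
is sublinear, increasing and $(1/r)$-Lipschitz, and $\|y^+\|/R\le g_A(y)\le\|y^+\|/r$. Clearly
$$Max_A\subset S_A:=\{y\in\mathcal K\mid g_A(y)=1\}.$$

Recall that $Y$ is a *KB-space* if every norm bounded increasing sequence converges. The spaces $\mathbb R^n$, $L^p$ and $\ell^p$, $p<\infty$, are KB-spaces. Part (i) below uses the iteration familiar from open mapping theorems (see Robinson, 1976).

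**PROPOSITION 2.1** *Let $A,A'\in\mathcal C$ and $h(A,A')<\delta$.*

(i) *If $x\in Max_{A'}$, $a\in A$ and $\|x-a\|<\delta$, then $a+3\delta B\not\subset A-\mathcal K$.*

(ii) *If $Y$ is a KB-space, then for every $z\in A$ there is $u\in\mathcal K$ with $d(z+u,Max_{A'})<\delta$ and $d(z+u,A)<2\delta$.*

*Proof.* (i) Suppose that the inclusion holds. Take $v\ge x$, $v\neq x$, with $\|v-a\|<\delta$, and put $b_0=0$. Given $b_k\in2\delta B$, choose $a_k\in A$ with $a_k\ge v+b_k$ and $a_k'\in A'$ with $\|a_k-a_k'\|<\delta$, and put $b_{k+1}=2(a_k-a_k')$. Then $a_k'\ge v+b_k-b_{k+1}/2$. By telescoping, the point $\sum_{k\ge0}2^{-k-1}a_k'\in A'$ dominates $v$. This contradicts the maximality of $x$.

(ii) Every chain in $A'$ is a Cauchy net, since otherwise it would contain a divergent increasing sequence. Its limit is an upper bound in $A'$. By Zorn's lemma, every point of $A'$ lies below a maximal point. Take $a'\in A'$ with $\|a'-z\|<\delta$ and $x\in Max_{A'}$ with $x\ge a'$, and put $u=x-a'$. ■

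Suppose that $A$ is absorbing and $\delta<r/3$. In (i) we must have $g_A(a)>1-3\delta/r$. Comparing $a$ with $a/g_A(a)$ gives
$$\operatorname{ex}(Max_{A'},S_A)\le(1+3R/r)\delta. \tag{1}$$
The vector $u$ in (ii) satisfies
$$g_A(z+u)\le1+2\delta/r,\qquad d(z,Max_{A'})\le\|u\|+\delta. \tag{2}$$

**PROPOSITION 2.2** *If $A\in\mathcal A$ satisfies (U) and (N), then $A$ is absorbing and $S_A\cap V\subset\operatorname{cl}(Max_A\cap V)$.*

*Proof.* For $x\in\mathcal K\setminus A$ put $A^x=\operatorname{cl}\operatorname{conv}(A\cup[0,x])\in\mathcal A$. If $b\in[0,x]$ and $a\in A$, then $b\wedge a\in A$ and $\|b-b\wedge a\|\le\|x-a\|$. Hence $h(A^x,A)\le d(x,A)$.

We claim that $x\in Max_{A^x}$. Take $f\in Y^*$ with $f(x)>\sup_Af$. Free disposal gives $\sup_Af^+=\sup_Af$, so we may assume $f\ge0$. Suppose that
$$x\le y=\lim_k\,[(1-t_k)a_k+t_kb_k],\qquad a_k\in A,\quad b_k\in[0,x],\quad t_k\in[0,1].$$
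Applying $f$ gives $t_k\to1$. Thus $y\le x$, which proves the claim.

By (U), every point of $A\cap V$ which is a limit of points of $\mathcal K\setminus A$ belongs to $\operatorname{cl}Max_A$. If $A$ were not absorbing, there would be $u_k\in\mathcal K\setminus A$ with $u_k\to0$. Then $y+u_k\notin A$ for every $y\in A$, contrary to (N). Finally, each $y\in S_A$ is the limit of $(1+1/k)y\notin A$, and $V$ is open. ■

The next perturbation removes the maximal points from a ball on which the gauge hardly depends on some of the coordinates.

**PROPOSITION 2.3** *Let $A\in\mathcal A$ be absorbing with gauge $g$, and let $P$ be a band projection other than the identity. Let $w\in\mathcal K$, $\tau=g(w)$ and $0<\gamma<\tau/2$. Suppose that*
$$g(x)-g(Px)\le\gamma\quad\text{for all }x\in\mathcal K\text{ with }\|x-w\|\le\varepsilon. \tag{3}$$
*Then there is $A'\in\mathcal A$ with $h(A,A')\le2R\gamma/\tau$ and $d(w/\tau,Max_{A'})\ge\varepsilon/\tau$.*

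*Proof.* Put $A'=\{y\in A\mid g(Py)\le1-2\gamma/\tau\}$. Then $(1-2\gamma/\tau)A\subset A'\subset A$, which gives the first estimate. If $y\in A'$ and $\|y-w/\tau\|\le\varepsilon/\tau$, then (3) with $x=\tau y$ gives $g(y)<1$. Hence $y+u\in A'$ for all small $u\in\mathcal K$ with $Pu=0$, and $y$ is not maximal. ■

## 3. Marked nets and regularizing functions

A *regularizer* is a sublinear increasing function $N:\mathcal K\to[0,\infty)$ with $N(y)\le\|y\|$. It is automatically 1-Lipschitz. For absorbing $A\in\mathcal A$ and $0<\rho\le1$ put
$$A_\rho=\{y\in\mathcal K\mid g_A(y)+\rho N(y)\le1\}.$$
This set is comprehensive and absorbing, with constants $r/(1+r)$ and $R$, and $h(A_\rho,A)\le\rho R^2$. For any fixed $N$, the sets $A_\rho$ are therefore dense in $\mathcal A$.

To beat the order $1/p$ we do not ask for fast growth of $N$ at every point. We ask for linear growth on a sequence of finer and finer nets of $\Sigma=\{y\in\mathcal K\mid\|y\|=1\}$.

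**DEFINITION 3.1** Let $\varepsilon>0$ and $0<\eta\le1$. An *$(\varepsilon,\eta)$-marked net* is a family of points $z_i\in\Sigma$ and functions $\varphi_i=\sigma_i-c_i$, where $\sigma_i$ is a regularizer and $0\le c_i\le1$. We require that every point of $\Sigma$ lie within $\varepsilon$ of some $z_i$, and that
$$\varphi_i(z_i)-\varphi_j(z_i)\ge\eta\|z_i-z_j\|\quad\text{for all }i,j. \tag{4}$$

**PROPOSITION 3.1** *Let $Y$ be a KB-space which has a $(C_02^{-k},\eta_k)$-marked net for each $k\ge3$. There is a regularizer $N$ such that, for every absorbing $A\in\mathcal A$, every $0<\rho\le1$ and every $A'\in\mathcal C$ with $h(A',A_\rho)<\delta\le\delta_0$,*
$$\operatorname{ex}(Max_{A'},Max_{A_\rho})\le L\delta,\qquad \operatorname{ex}(Max_{A_\rho},Max_{A'})\le L\inf_{k\ge3}\Big(2^{-k}+\frac{k^2\delta}{\eta_k}\Big). \tag{5}$$
*The positive constants $L,\delta_0$ depend only on $r,R,\rho,C_0$.*

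*Proof.* First fix one $(\varepsilon,\eta)$-marked net. For $y\in\mathcal K$ and $t\ge0$ put
$$H_j(y,t)=\sigma_j(y)+\eta\|(y-tz_j)^+\|+(2-c_j)t.$$
This function is jointly sublinear and increasing in $y$. It is also increasing in $t$, because the middle term is 1-Lipschitz in $t$ and $2-c_j\ge1$. Hence
$$N_*(y)=\tfrac14\sup_jH_j(y,\|y\|)$$
is a regularizer. By (4), $4N_*(z_i)=H_i(z_i,1)$. For $u\in\mathcal K$,
$$4N_*(z_i+u)\ge H_i(z_i+u,1)\ge H_i(z_i,1)+\eta\|u\|.$$
By homogeneity, $N_*(tz_i+u)\ge N_*(tz_i)+\eta\|u\|/4$ for all $t>0$.

Let $N_k$ be the function so obtained from the $k$-th net, and put $N=\frac12\sum_{k\ge3}k^{-2}N_k$. The gauge $g$ of $A_\rho$ equals $g_A+\rho N$ on $\mathcal K$. The map $z\mapsto z/g(z)$ takes $\Sigma$ onto $S_{A_\rho}$, with a Lipschitz constant depending only on $r,R$. So every point of $S_{A_\rho}$ lies within $C2^{-k}$ of the image $w$ of a point of the $k$-th net. Since all the summands of $g$ are increasing,
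$$g(w+u)\ge1+\frac{\rho\eta_k}{8k^2}\|u\|,\qquad u\in\mathcal K. \tag{6}$$

In particular $w$ is maximal. Thus $Max_{A_\rho}$ is dense in $S_{A_\rho}$, and (1) gives the first estimate. By (2) and (6), $d(w,Max_{A'})\le Ck^2\delta/\eta_k$, which gives the second. ■

**REMARK 3.1** Suppose that $\eta_k\ge c\,2^{-k(\kappa-1)}$. Choosing $2^{-k}$ comparable to $(\delta\log^2(1/\delta))^{1/\kappa}$ bounds the infimum in (5), for small $\delta$, by a constant times this quantity. The constant depends only on $c$ and $\kappa$.

## 4. Hölder continuity of maximal points in $L^p$ and $\ell^p$

In this section $Y$ is $L^p(0,1)$ or $\ell^p$, $1\le p<\infty$, and $\kappa$ is given by the table in Section 1. For $p>2$ we write $\mu=3-2/p$, so that $2<\mu<p$.

**PROPOSITION 4.1** *Let $p>2$. There is $c>0$ such that $Y$ has a $(21\varepsilon,c\,\varepsilon^{\kappa-1})$-marked net for every $0<\varepsilon\le1/8$.*

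*Proof.* Put $c_p=2^{1-p}/p<1/4$. For $z,z'\in\Sigma$, the inequality of Clarkson (1936) gives $\|(z+z')/2\|^p\le1-\|(z-z')/2\|^p$. Applying the norm one functional $(z')^{p-1}$ to the midpoint, we obtain
$$1-\langle(z')^{p-1},z\rangle\ge c_p\|z-z'\|^p. \tag{7}$$
We also use the elementary inequality
$$\gamma+D^p\ge\gamma^{1-1/p}D,\qquad\gamma,D\ge0. \tag{8}$$
Let $(x_i)$ be a dense sequence in $\Sigma$.

*The space $L^p(0,1)$.* Let $r_n$ be the Rademacher functions and $E_n=\{r_n=1\}$. Define inductively
$$z_i=\frac{x_i+\varepsilon1_{E_{n_i}}}{\|x_i+\varepsilon1_{E_{n_i}}\|},$$
where $n_i$ is so large that $|\int yr_{n_i}|\le\varepsilon/10$ for $y=x_i,z_1,\dots,z_{i-1}$. Then $\|z_i-x_i\|\le2\varepsilon$ and $\int z_ir_{n_i}\ge\varepsilon/5$. Hence $\|z_i-z_j\|_2\ge\varepsilon/10$ for $i\ne j$. Put
$$3\varphi_j(y)=2\int z_jy+\int z_j^{p-1}y-\int z_j^2.$$
These functions have the form required in Definition 3.1. For $i\neq j$ and $D=\|z_i-z_j\|$, (7) and (8) give
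$$3[\varphi_i(z_i)-\varphi_j(z_i)]\ge\|z_i-z_j\|_2^2+c_pD^p\ge c\,\varepsilon^{2-2/p}D.$$

*The space $\ell^p$.* Here each point receives two marks. Finitely many initial coordinates record which part of the tail carries the second mark.

Let $n\ge\max\{8,\varepsilon^{-p}\}$ be a power of 2. The rows of a Hadamard matrix give $b_1,\dots,b_n\in\{0,1\}^n$, any two of which differ in $n/2$ places. Split $\{n+1,n+2,\dots\}$ into infinite sets $I_1,\dots,I_n$. For each $i$ choose $s=s(i)$ with $\|x_i1_{I_s}\|\le n^{-1/p}\le\varepsilon$. Choose $m_i\in I_{s(i)}$, all the $m_i$ being distinct.

We claim that there is $z_i\in\Sigma$ with $\|z_i-x_i\|\le20\varepsilon$ such that

(a) $z_i1_{I_s}=\varepsilon e_{m_i}$;

(b) $z_i(k)\in\varepsilon n^{-1/p}(2\mathbb Z+b_s(k))$ for all $k\le n$, with at most one exception.

For $0\le t\le2$, form $x^t$ from $tx_i$ by rounding the first $n$ coordinates up to the sets in (b) and replacing the part on $I_s$ by $\varepsilon e_{m_i}$. Then $x^t$ increases with $t$ and $\|x^t-tx_i\|\le5\varepsilon$. So $\|x^{1-5\varepsilon}\|\le1\le\|x^{1+5\varepsilon}\|$, and both vectors lie within $10\varepsilon$ of $x_i$. Pass continuously from the first to the second, raising the first $n$ coordinates one at a time and then all the others together. A point of norm one on this path proves the claim.

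Put $Q(x,y)=n^{2/p-1}\sum_{k\le n}x(k)y(k)$. By Hölder's inequality $|Q(x,y)|\le\|x\|\|y\|$. With $\lambda=\frac12c_p\varepsilon^{2-2/p}$ define
$$4\varphi_j(y)=2Q(z_j,y)+\langle z_j^{p-1},y\rangle+\lambda y(m_j)-Q(z_j,z_j).$$
For $i\ne j$ and $D=\|z_i-z_j\|$, (7) gives
$$\Delta:=4[\varphi_i(z_i)-\varphi_j(z_i)]\ge Q(z_i-z_j,z_i-z_j)+c_pD^p+\lambda(\varepsilon-z_i(m_j)).$$

If $s(i)=s(j)$, then $z_i(m_j)=0$ by (a), so $\Delta\ge\frac12c_p(\varepsilon^\mu+D^p)$.

If $s(i)\ne s(j)$, then by (b) at least $n/2-2\ge n/4$ of the first $n$ coordinates differ by at least $\varepsilon n^{-1/p}$. So the term with $Q$ is at least $\varepsilon^2/4$. Moreover $z_i(m_j)\le\varepsilon+D$, and $\lambda D\le\frac12c_p(\varepsilon^2+D^p)$ by (8). Hence
$$\Delta\ge\tfrac12c_p(\varepsilon^2+D^p)\ge\tfrac12c_p(\varepsilon^\mu+D^p).$$

In both cases (8) gives $\Delta\ge\frac12c_p\varepsilon^{\mu(1-1/p)}D$, and $\mu(1-1/p)=\kappa-1$. ■

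**THEOREM 4.1** *Let $Y$ be $L^p(0,1)$ or $\ell^p$, $1\le p<\infty$. There is a regularizer $N$ with the following property. For every absorbing $A\in\mathcal A$ and $0<\rho\le1$ there are $L,\delta_0>0$ such that*
$$\operatorname{ex}(Max_{A'},Max_{A_\rho})\le L\delta,\qquad\operatorname{ex}(Max_{A_\rho},Max_{A'})\le L\big(\delta\log^2(1/\delta)\big)^{1/\kappa} \tag{9}$$
*whenever $A'\in\mathcal C$ and $h(A',A_\rho)<\delta\le\delta_0$. For $p\le2$ the logarithm can be omitted. In particular, these estimates hold on a dense subset of $\mathcal A$.*

*Proof.* For $p>2$ combine Propositions 3.1 and 4.1 with Remark 3.1.

For $p\le2$ we use the standard uniform monotonicity of the norm (see Kurc, 1992):
$$\|z+u\|^p\ge\|z\|^p+\|u\|^p,\qquad z,u\in\mathcal K.$$
Take $N(y)=\|y\|$. Then $Max_{A_\rho}=S_{A_\rho}$, and (1) gives the first estimate. For $z\in S_{A_\rho}$, the vector $u$ in (2) satisfies $\rho(\|z+u\|-\|z\|)\le C\delta$. Hence $\|u\|^p\le C'\delta$, which gives the second. ■

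For the converse we need a point at which a given gauge is flat. We find it by touching the gauge from above with a power of the norm, as in Borwein and Preiss (1987). Put $s=\min\{p,2\}$.

**PROPOSITION 4.2** *Let $g$ be the gauge of an absorbing set in $\mathcal A$, let $y_0\in\mathcal K$ and $\beta>0$. There is $C$ such that for each $0<\varepsilon<1$ one can find $w\in\mathcal K$, finitely supported if $Y=\ell^p$, with $\|w-y_0\|\le\beta$ and*
$$g(x+u)-g(x)\le C(\varepsilon^s+\|u\|^p) \tag{10}$$
*whenever $\|x-w\|\le2\varepsilon$ and $u\in\mathcal K$ is disjoint from $x$.*

*Proof.* Choose $\Lambda$ so that $\Lambda t^p-t/r>1$ for all $t\ge\beta$. Put $\Phi(y)=\Lambda\|y-y_0\|^p$ and $\Psi=\Phi-g$. The function $\Psi$ is continuous and bounded below, and $\Psi(y^+)\le\Psi(y)$. So there is $w\in\mathcal K$, finitely supported in the case of $\ell^p$, with $\Psi(w)<\inf_Y\Psi+\varepsilon^s$. The choice of $\Lambda$ gives $\|w-y_0\|<\beta$, and
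$$g(y)-g(w)\le\Phi(y)-\Phi(w)+\varepsilon^s\quad\text{for all }y\in Y.$$

By convexity, $g(x)\ge2g(w)-g(2w-x)$. On the support of $u$ we have $x=0$ and $|u-y_0|^p\le u^p+y_0^p$, so $\Phi(x+u)\le\Phi(x)+\Lambda\|u\|^p$. Writing $x=w+v$, we obtain
$$g(x+u)-g(x)\le\Phi(w+v)+\Phi(w-v)-2\Phi(w)+\Lambda\|u\|^p+2\varepsilon^s.$$
For real $a,b$, the number $|a+b|^p+|a-b|^p-2|a|^p$ is at most $2|b|^p$ if $p\le2$, and at most $p(p-1)(|a|+|b|)^{p-2}b^2$ if $p>2$. By integration and Hölder's inequality, the second difference of $\Phi$ is at most $C\|v\|^s$. ■

**THEOREM 4.2** *Let $Y$ be $L^p(0,1)$ or $\ell^p$, $1\le p<\infty$. Let $A\in\mathcal A$, let $V$ be an open set meeting $Max_A$, and assume (U) and (N). There is $c>0$ such that for every sufficiently small $\delta>0$ some $A'\in\mathcal A$ satisfies*
$$h(A',A)\le\delta,\qquad\operatorname{ex}(Max_A\cap V,Max_{A'})\ge c\,\delta^{1/\kappa}.$$

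*Proof.* By Proposition 2.2, $A$ is absorbing. Let $g$ be its gauge and $y_0\in Max_A\cap V$. Choose $\beta>0$ so that $1/2\le g(w)\le2$ and $w/g(w)\in V$ whenever $\|w-y_0\|\le2\beta$. Below, $C$ denotes constants independent of $\varepsilon$.

It suffices to find, for every small $\varepsilon$, a point $w\in\mathcal K$ with $\|w-y_0\|\le2\beta$ and a band projection $P$ other than the identity such that (3) holds with $\gamma=C\varepsilon^\kappa$. Indeed, $w/g(w)\in\operatorname{cl}(Max_A\cap V)$ by Proposition 2.2. Proposition 2.3 then gives $A'$ with $h(A',A)\le4RC\varepsilon^\kappa$ and $\operatorname{ex}(Max_A\cap V,Max_{A'})\ge\varepsilon/2$.

*Case 1: $Y=L^p(0,1)$, or $p\le2$.* Take $w$ from Proposition 4.2 and a set $E$ of positive measure with $\|w1_E\|\le\varepsilon$. Let $Px=x-x1_E$. If $x\in\mathcal K$ and $\|x-w\|\le\varepsilon$, then $\|Px-w\|\le2\varepsilon$ and $\|x1_E\|\le2\varepsilon$. With $t=\varepsilon^{1-s/p}\le1$, convexity and (10) give
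$$g(x)-g(Px)\le t\,[g(Px+t^{-1}x1_E)-g(Px)]\le Ct\varepsilon^s=C\varepsilon^\kappa.$$

*Case 2: $Y=\ell^p$, $p>2$.* Let $w_0$ be the point given by Proposition 4.2, supported in a finite set $H$. Let $T$ be the subspace of sequences vanishing on $H$. Let $W$ be the compact set of all $v\in\mathcal K$ supported in $H$ with $\|v-w_0\|\le\varepsilon$. Put $D=\varepsilon^{2/p}\ge\varepsilon$ and
$$G_v(u)=g(v+u)-g(v),\qquad v\in W,\ u\in T.$$
Since $G_v(u)=G_v(u^+)$, (10) gives $0\le G_v\le C\varepsilon^2$ on the ball of radius $4D$ in $T$. Being convex, $G_v$ is Lipschitz on the ball of radius $3D$ with constant $\lambda=C\varepsilon^2/D$. Note that $\lambda\varepsilon=C\varepsilon^\mu$.

We next symmetrize by Ramsey's theorem, in the manner of Brunel and Sucheston (1974). Put
$$m=\lfloor\varepsilon^{2-\mu}\rfloor\ge1,\qquad a=Dm^{-1/p}\ge\varepsilon^{\mu/p}\ge\varepsilon.$$
Consider the functions $v\mapsto G_v(a1_F)$, where $F\subset\mathbb N\setminus H$ has $m$ elements. They are uniformly bounded and uniformly Lipschitz on $W$. By the Arzelà–Ascoli theorem they fall into finitely many classes of diameter at most $\varepsilon^\mu$ in $C(W)$. Ramsey's theorem gives a set $J\subset\mathbb N\setminus H$ of $m+1$ elements, all of whose $m$-element subsets belong to one class.

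Fix $k\in J$ and put $F=J\setminus\{k\}$. The vector $\frac m{m+1}a1_J$ is the average of the vectors $a1_{F'}$ over the $m$-element subsets $F'\subset J$. Also $\|a1_J\|\le2D$. Convexity and the Lipschitz bound therefore give, for all $v\in W$,
$$G_v(a1_J)\le G_v(a1_F)+\varepsilon^\mu+\frac{2\lambda D}{m+1}\le G_v(a1_F)+C\varepsilon^\mu. \tag{11}$$

Put $w=w_0+a1_F$, so that $\|w-y_0\|\le\beta+D\le2\beta$ for small $\varepsilon$. Let $P$ set the $k$-th coordinate to zero. If $x\in\mathcal K$ and $\|x-w\|\le\varepsilon$, then $Px=v+a1_F+u$ with $v\in W$, $u\in T$ and $\|u\|\le\varepsilon$. By (11),
$$g(Px+ae_k)-g(Px)=G_v(a1_J+u)-G_v(a1_F+u)\le C\varepsilon^\mu+2\lambda\varepsilon\le C\varepsilon^\mu.$$
Since $0\le x(k)\le\varepsilon\le a$, convexity yields
$$g(x)-g(Px)\le\frac\varepsilon a\,C\varepsilon^\mu\le C\varepsilon^{1+\mu-\mu/p}=C\varepsilon^\kappa.\qquad■$$

These theorems translate directly to a multifunction $\Gamma$ with values in $\mathcal C$ and its front $M(u)=Max_{\Gamma(u)}$. If $\Gamma(u_0)=A_\rho$ and $h(\Gamma(u),\Gamma(u_0))=O(\|u-u_0\|^q)$, then $M$ is Hölder calm of order $q$ and lower Hölder of every order below $q/\kappa$. Conversely, every set covered by Theorem 4.2 is the value at $u_0$ of such a one-parameter family for which $M$ is not lower pseudo-Hölder on $V$ of any order above $q/\kappa$.

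## 5. Hölder continuity of maximal points for arbitrarily many objectives

Let $Y=\mathbb R^n$ with the maximum norm. By (1) and (2), the regularizer $\frac1n\sum_ky(k)$ makes the front Lipschitz continuous, but the resulting constant grows with $n$. We now ask for constants independent of $n$.

**THEOREM 5.1** *Let $0<r\le1$, and consider comprehensive sets $A$ with $[0,r]^n\subset A\subset[0,1]^n$.*

(i) *For each $n$ there is a regularizer such that (9) holds with $\kappa=3$ for all these sets and all $0<\rho\le1$. The constants $L,\delta_0$ depend only on $r$ and $\rho$.*

(ii) *If $n\ge32$ and $A$ satisfies (U) with $V=Y$, then some $A'\in\mathcal A$ satisfies*
$$h(A',A)\le22\,n^{-3/2}\log_2n,\qquad\operatorname{ex}(Max_A,Max_{A'})\ge r\,n^{-1/2}.$$

*Consequently, no sequence of such sets with $n\to\infty$ has Hölder continuous fronts of an order above $1/3$ with $L$ and $\delta_0$ independent of $n$.*

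*Proof.* (i) Let $\varepsilon=2^{-k}$ and $|y|^2=\frac1n\sum_ly(l)^2$. We first find points $z_i$ which are $\varepsilon$-dense in $\Sigma$ for the maximum norm and satisfy $|z_i-z_j|\ge\varepsilon/300$ for $i\neq j$. This is trivial for $n=1$.

For $n\ge2$, $\Sigma$ consists of $n$ faces of the unit cube. Divide each face into $(n-1)$-dimensional cubes of side $\varepsilon$, and choose one point in each cube in turn. The Euclidean unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So a $|\cdot|$-ball of radius $t$ meets a hyperplane in $(n-1)$-volume at most $(6t)^{n-1}$.

An earlier point can obstruct the choice in a cube $Q$ only if its own cube lies in the $|\cdot|$-ball of radius $3\varepsilon$ about the centre of $Q$. There are at most $n18^{n-1}\le36^{n-1}$ such cubes. Together their points exclude a volume of at most $(216\varepsilon/300)^{n-1}<\varepsilon^{n-1}$, so the choice is always possible.

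Put $\varphi_j(y)=\frac1n\sum_lz_j(l)y(l)-\frac12|z_j|^2$. Then
$$\varphi_i(z_i)-\varphi_j(z_i)=\tfrac12|z_i-z_j|^2,$$
while $\|z_i-z_j\|\le1$. This is an $(\varepsilon,c\,\varepsilon^2)$-marked net with an absolute constant $c$. Apply Proposition 3.1 and Remark 3.1.

(ii) Let $g=g_A$, $p=\log_2n$ and $\varepsilon=n^{-1/2}$. Then $\|y\|\le\|y\|_p\le2\|y\|$. The maximum $\Lambda$ of $g$ on the unit sphere of $\|\cdot\|_p$ lies in $[1,1/r]$ and is attained at some $w_0\in\mathcal K$. A subgradient $f$ of $g$ at $w_0$ satisfies $f\le g\le\Lambda\|\cdot\|_p$ and $f(w_0)=\Lambda$. Hence $f=\Lambda w_0^{p-1}$.

Choose $k$ with $w_0(k)^p\le1/n$. Let $P$ set the $k$-th coordinate to zero, and put $w=Pw_0$ and $w'=w+e_k/2$. Then
$$\Lambda\ge g(w)\ge f(w)\ge\Lambda(1-1/n),\qquad\|w'\|_p^2\le(1+1/n)^{2/p}\le1+1/n.$$

Let $x\in\mathcal K$, $\|x-w\|\le\varepsilon$ and $v=Px-w$, so that $\|v\|_p^2\le4/n$. For $p\ge2$ we have (Ball, Carlen and Lieb, 1994)
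$$\|w'+v\|_p^2+\|w'-v\|_p^2\le2\|w'\|_p^2+2(p-1)\|v\|_p^2.$$
Using this with the convexity and monotonicity of $g$, we get
$$\begin{aligned}g(Px+e_k/2)-g(Px)&\le g(w'+v)+g(w'-v)-2g(w)\\&\le\Lambda\Big[2\Big(1+\frac{4p-3}n\Big)^{1/2}-2+\frac2n\Big]\le\frac{4\Lambda p}n.\end{aligned}$$
Since $0\le x(k)\le\varepsilon\le1/2$, (3) holds with $\gamma=8\Lambda p\,n^{-3/2}$. Here $2\gamma/g(w)\le22p\,n^{-3/2}<1$ and $\varepsilon/g(w)\ge r\varepsilon$. Condition (N) holds because $0\notin\operatorname{cl}Max_A$. Propositions 2.2 and 2.3 complete the proof. ■

## 6. Continuity of maximal points in Banach lattices

We use two standard facts. In a Banach lattice with order continuous norm, every band is a projection band, order bounded disjoint sequences tend to zero, and order bounded increasing sequences converge (Meyer-Nieberg, 1991, Section 2.4). A Banach lattice is a KB-space if and only if it has no subspace isomorphic to $c_0$ (Lindenstrauss and Tzafriri, 1979, Theorem 1.c.4). The rapidly decreasing weights used below are in the spirit of the norm of Day (1955) on $c_0$.

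**THEOREM 6.1** *Let $Y$ be an infinite-dimensional separable Banach lattice with order continuous norm.*

(i) *If $Y$ does not contain $c_0$, there is a regularizer such that the map $A'\mapsto Max_{A'}$ on $\mathcal C$ is calm and Hausdorff continuous at every set $A_\rho$. Hence it is Hausdorff continuous at each point of a dense $G_\delta$ subset of $\mathcal A$.*

(ii) *If $Y$ contains $c_0$, every comprehensive set is a limit of comprehensive sets which have no maximal points.*

*Proof.* (i) The continuity points of a map into a pseudometric space form a $G_\delta$ set. By Proposition 3.1 it therefore suffices to construct, for each $0<\varepsilon\le1/8$, a $(9\varepsilon,\eta)$-marked net with some $\eta>0$.

Take pairwise disjoint $e_n\in\Sigma$, and let $P_n$ be the projection onto the band generated by $e_n$. Write $[y]_n=\|P_ny\|$, so that $[y]_n\to0$ for every $y\in\mathcal K$. Let $(x_i)$ be dense in $\Sigma$. Choose distinct $m_i$ with $[x_i]_n\le\varepsilon/4$ for $n\ge m_i$.

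Fix $i$, and put $x=x_i+\varepsilon e_{m_i}$, $q=1+\varepsilon$ and $n_0=0$. As long as $n_{t-1}<m_i$, define
$$M_t=\max_{n>n_{t-1}}[x]_n,\qquad n_t=\max\{n\mid[x]_n\ge M_t/q\}.$$
We have $\varepsilon\le M_t\le2$, $n_{t-1}<n_t\le m_i$ and $M_{t+1}<M_t/q$. So the process ends with $n_T=m_i$, where $T\le T_0$ and $T_0$ depends only on $\varepsilon$.

Form $x'$ from $x$ by multiplying each component $P_{n_t}x$ by $qM_t/[x]_{n_t}\in[q,q^2]$, and put $z_i=x'/\|x'\|$. Then $1\le\|x'\|\le q^3\le2$ and $\|z_i-x_i\|\le8\varepsilon$. Moreover $[x']_{n_t}=qM_t$, whereas $[x']_n\le M_t$ for every other $n>n_{t-1}$. Therefore
$$\begin{aligned}&[z_i]_{n_t}\ge[z_i]_n+\varepsilon^2/2\quad(n>n_{t-1},\ n\ne n_t),\\&[z_i]_{n_t}\ge\varepsilon/2,\qquad[z_i]_n\le\varepsilon/4\quad(n>n_T).\end{aligned} \tag{12}$$
With $\lambda=\varepsilon^2/16$ define
$$\varphi_i(y)=\sum_{t=1}^T\lambda^t\big([y]_{n_t}-3\varepsilon/8\big).$$

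For $j\ne i$ the two index sequences differ, since their last entries do. Let $t\le T_0$ be the first place at which they differ, allowing that one of them has already ended. In each of the three possible cases, (12) shows that the $t$-th terms contribute at least $\lambda^t\varepsilon^2/2$ to $\varphi_i(z_i)-\varphi_j(z_i)$. All later terms together have absolute value at most $4\lambda^{t+1}=\lambda^t\varepsilon^2/4$. As $\|z_i-z_j\|\le2$, (4) holds with $\eta=\lambda^{T_0}\varepsilon^2/8$.

(ii) There is a divergent increasing sequence $v_n\in B\cap\mathcal K$. By order continuity it has no upper bound. For $A\in\mathcal A$ and $\delta>0$ put
$$A'=\operatorname{cl}\Big(A+\delta\bigcup_n[0,v_n]\Big).$$
Then $A'\in\mathcal A$ and $h(A,A')\le\delta$. For $a,b\ge0$ we have $(a+\delta b)\vee\delta v_n\le a+\delta(b\vee v_n)$. So $x\in A'$ implies $x\vee\delta v_n\in A'$. A maximal point of $A'$ would thus dominate every $\delta v_n$, which is impossible. ■

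We end by showing that neither (N) nor free disposal can be dropped from Theorem 4.2.

**EXAMPLE 6.1** Let $Y=\ell^p$, $p>2$, and $A=\{y\in\mathcal K\mid\sum_ky(k)\le1\}$. Put $\theta=1-1/p$. Given $y\in A$, keep its $n$ largest coordinates and raise them equally until their sum is 1. This gives $z\in Max_A$ with $\|z-y\|\le2n^{-\theta}$. So $Max_A$ is dense in $A$, (N) fails, and the front is trivially calm.

Suppose that $u\in\mathcal K$, $a\in A$ and $\|z+u-a\|<2\delta$. Then
$$\|a-z\|_1\le2\|(z-a)^+\|_1\le4\delta n^\theta,$$
and hence $\|u\|\le6\delta n^\theta$. Take $n^\theta$ comparable to $\delta^{-1/2}$ and apply Proposition 2.1(ii). The front is Hölder continuous of order $1/2>1/\kappa$.

**EXAMPLE 6.2** Realize $L^2(0,1)$ as $Y=L^2((0,1)\times\{-1,1\})$ with the uniform probability measure. Let $U$ be a linear isometry of $L^2(0,1)$ onto the closed span of the Rademacher functions. Khintchine's inequality gives $\|Uv\|_1\ge\|v\|/2$. Let $Z\subset Y$ be the closed subspace of all functions
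$$z(\omega,\pm1)=v(\omega)\pm\tfrac12(Uv)(\omega),\qquad v\in L^2(0,1).$$
Then $\|z\|\le5\|z\|_1$ on $Z$. For $y\in Y$, the contraction $v\mapsto\max_\pm|y(\cdot,\pm1)|+\frac12|Uv|$ has a fixed point. It yields $z\in Z$ with $z\ge|y|$ and $\|z\|\le4\|y\|$.

Put $A=\{z\in Z\cap\mathcal K\mid\int z\le1\}\in\mathcal C$. Then $Max_A=\{z\in A\mid\int z=1\}$, which is not dense in $A$. Let $A'\in\mathcal C$ and $h(A,A')<\delta<1/12$.

If $a\in A$ and $\int a\le1-12\delta$, then $a+3\delta B\subset A-\mathcal K$. By Proposition 2.1(i), $\operatorname{ex}(Max_{A'},Max_A)\le61\delta$.

If $z\in Max_A$, $u\in\mathcal K$, $a\in A$ and $\|z+u-a\|<2\delta$, then $\int u\le2\delta$. Hence $\|a-z\|_1\le4\delta$ and $\|u\|\le22\delta$. By Proposition 2.1(ii), $\operatorname{ex}(Max_A,Max_{A'})\le23\delta$.

Thus, without free disposal, a nondegenerate front in $L^2$ can be Lipschitz continuous.
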